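# The EBIC and the exact moment condition for feature selection in interactive linear models with high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Interaction features are products of covariates, and can have much heavier tails than the covariates themselves. In high-dimensional data, an irrelevant interaction may therefore fit a few large errors. He and Chen (2016) proved that the extended BIC (EBIC) is selection consistent for two-way interactive models with normal errors. We determine how far normality can be relaxed. Consider interactions up to order $d$ and a class of random covariates that includes every multivariate normal distribution. We show that the EBIC, with unchanged penalty constants, is selection consistent whenever $u^{2d}P(|\epsilon|>u)\to0$. For two-way interactions, a finite fourth moment thus suffices. The result covers all models of size $o(n/\ln p)$ and holds under a weaker identifiability condition. The tail condition cannot be weakened. For independent normal covariates and errors with tail index $2<q<2d$, consistency breaks down at $\ln p=n^{(q-2)/(q(d-1))}$.

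**Keywords** High-dimensional data · EBIC · Heavy-tailed errors · Interactive model · Selection consistency · Spurious correlation

## 1 Introduction

In genetic and financial studies, the number $p$ of covariates often far exceeds the sample size $n$, and some covariates act only jointly with others. The relevant features must then be selected from all main effects and interactions. The errors in such studies are seldom normal. This article asks which error distributions a least squares selection criterion can tolerate when interactions are among the candidates.

The BIC of Schwarz (1978) admits too many features when $p$ is large. The EBIC of Chen and Chen (2008) corrects this by penalizing the number of models of each size. Luo and Chen (2013) allowed the number $p_0$ of true features to diverge. He and Chen (2016) gave main effects and two-way interactions separate penalty parameters, and proved selection consistency for
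$$\gamma_{\rm M}>1-\frac{\ln n}{2\ln p},\qquad \gamma_{\rm I}>1-\frac{\ln n}{4\ln p}.$$
Their theorem assumes normal errors, $p_0\ln p=o(n)$ and $\ln p_0=o(\ln p)$. It compares models of size $O(p_0)$, and requires every model that omits a true feature to have a lack of fit of larger order than $p_0\ln p$.

For normal errors, several restrictions of this kind have been relaxed for related criteria. Shen et al. (2012) and Guo et al. (2020) measured identifiability per misplaced feature. Rognon-Vael et al. (2025) obtained nearly matching necessary and sufficient conditions for block-specific $L_0$ penalties with known variance.

For other errors, the available results change the criterion. With a fixed design and finitely many error moments, Kim et al. (2012) need a penalty that grows like a power of $p$. For sub-Gaussian errors, Szulc (2014) inflates the penalty by the ratio of the sub-Gaussian variance proxy to the variance. Kim and Jeon (2016) allow robust losses.

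Randomness of the design can compensate for heavy-tailed errors. Wang et al. (2015) used this in a thresholding procedure for elliptical designs. Mendelson (2016) and Han and Wellner (2019) used it to bound multiplier processes and estimation errors. Those bounds hold up to constants, whereas the EBIC needs the exact constant in the largest spurious correlation. Fan et al. (2018) found the distribution of that correlation for sub-Gaussian errors and features. Their result for least squares residuals assumes $\ln p=o(n^{1/7})$ and $p_0\ln p=o(\sqrt n)$. Products of normal covariates, however, are neither elliptical nor sub-Gaussian.

We show that the consistency range of He and Chen remains valid when $u^4P(|\epsilon|>u)\to0$, throughout the regime $p_0\ln p=o(n)$, and that this tail condition is necessary. For interactions of order $d$, the exponent 4 becomes $2d$. We also locate the dimension at which heavier tails destroy consistency. To our knowledge, neither the sufficiency nor the necessity was known. The main new tool is a uniform bound on the ordered coordinates of features from which the true features have been projected out.

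Section 2 gives the consistency theorem for a fixed design. Section 3 verifies its design condition for random covariates and proves the converse. The appendix contains the proofs.

## 2 EBIC for interactive models and its selection consistency with non-normal errors

Fix an integer $d\ge2$. A feature of order $l\in\{1,\dots,d\}$ is a set $\omega$ of $l$ covariate indices, and its value at $x\in\mathbb R^p$ is the product $z_\omega(x)$ of the corresponding coordinates. There are $N_l=\binom pl$ such features. Consider the model
$$y_i=\mu(x_i)+\epsilon_i,\qquad \mu(x)=\beta_0+\sum_\omega\xi_\omega z_\omega(x),\qquad i=1,\dots,n. \tag{1}$$
The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and their law does not depend on $n$. Write $\bar F(u)=P(|\epsilon_1|>u)$. In this section the $x_i$ are non-random.

A model $s$ is a set of features. It has $\nu(s)$ elements, of which $\nu_l(s)$ have order $l$. Let $s_0=\{\omega:\xi_\omega\ne0\}$, $p_0=\nu(s_0)$ and $p_{0l}=\nu_l(s_0)$. Let $Z(s)$ consist of the column $\mathbf 1$ and the columns $\boldsymbol z_\omega=(z_\omega(x_i))_{i\le n}$, $\omega\in s$, and let $H(s)$ be the projection onto their span. If $\beta_0=0$, the column $\mathbf 1$ may be dropped throughout. With $\boldsymbol\mu=(\mu(x_i))_{i\le n}$, put
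$$\mathrm{RSS}(s)=\|[I-H(s)]\boldsymbol y\|_2^2,\qquad \Delta_n(s)=\|[I-H(s)]\boldsymbol\mu\|_2^2 .$$
The criterion is
$$\mathrm{EBIC}(s)=n\ln\frac{\mathrm{RSS}(s)}n+\nu(s)\ln n+2\sum_{l=1}^d\gamma_l\ln\binom{N_l}{\nu_l(s)}, \tag{2}$$
where the $\gamma_l\ge0$ are bounded in $n$. For $d=2$ this is the criterion of He and Chen, with $(\gamma_1,\gamma_2)=(\gamma_{\rm M},\gamma_{\rm I})$.

Given a size bound $K\ge\max(p_0,1)$, let $\mathcal C_n$ be the event that $\mathrm{EBIC}(s)>\mathrm{EBIC}(s_0)$ for all $s\ne s_0$ with $\nu(s)\le K$. Selection consistency means $P(\mathcal C_n)\to1$. The basic conditions are:

**(C1)** $\ln n=O(\ln p)$, $K\ln p=o(n)$ and $K\le p/2$.

**(C2)** For some fixed $\eta\in(0,1]$ and all $l$,
$$\ln n+2\gamma_l\ln\{N_l/(p_{0l}+1)\}\ge2\ln N_l+\eta\ln p .$$

**(C3)** $\Delta_n(s)\ge C_0\sigma^2\nu(s_0\setminus s)\ln p$ whenever $\nu(s)\le K$.

The constant $C_0$ is specified in the proof. It depends only on $d$, $\eta$ and the bounds on $\gamma_l$ and $\ln n/\ln p$.

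Heavy-tailed errors require a condition on the design, since a column concentrated on one observation fits that observation's error exactly. Define
$$k(s)=\nu(s\triangle s_0),\qquad t(s)=k(s)\ln p,\qquad R(s)=H(s\cup s_0)-H(s\cap s_0).$$
Let $|v|_{(m)}$ denote the $m$th largest absolute coordinate of a vector $v$.

**(C4)** There is a constant $D$ such that, whenever $1\le k(s)\le2K$, every unit vector $v$ in the range of $R(s)$ satisfies
$$|v|_{(m)}\le\frac D{\sqrt n}\Big\{\frac{t(s)}m+\ln\frac{en}m\Big\}^{d/2},\qquad m=1,\dots,n. \tag{3}$$

The next condition is used only in the last alternative of the theorem.

**(C5)** The eigenvalues of $Z(s)^\tau Z(s)/n$, $\nu(s)\le3K$, are bounded away from zero. The eigenvalues of $Z(s_0)^\tau Z(s_0)/n$ and the numbers $\|\boldsymbol z_\omega\|_2^2/n$ are bounded above.

For $2<q\le2d$, put $\kappa_q=(q-2)/\{q(d-1)\}$, so that $\kappa_{2d}=1/d$. Consider the tail condition
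$$u^q\bar F(u)\to0\quad\text{as }u\to\infty, \tag{4}$$
which holds in particular if $E|\epsilon_1|^q<\infty$.

**Theorem 1** *Assume model (1) and (C1)–(C3). Then $P(\mathcal C_n)\to1$ in each of the following cases.*

*(a) The errors are normal.*

*(b) Condition (C4) holds, and (4) holds with $q=2d$.*

*(c) Condition (C4) holds, and (4) holds with some $q\in(2,2d)$. In addition, either $K\ln p=O(n^{\kappa_q})$, or (C5) holds and $\ln p=O(n^{\kappa_q})$.*

We close this section by comparing the theorem with its predecessor. If $\ln p_0=o(\ln p)$, then (C2) says that $\gamma_l$ exceeds $1-\ln n/(2l\ln p)$ by a fixed margin. These are the bounds of He and Chen. Their theorem, read with such a margin and with $\ln n=O(\ln p)$ as in their proof, follows from part (a) with $d=2$ and $K=O(p_0)$.

For a model that misses one true feature, (C3) asks for a lack of fit of order $\ln p$ rather than more than $p_0\ln p$. The bound $K$ need not be comparable with $p_0$, and $p_0$ may be a power of $p$. These refinements parallel the normal-error results cited in Sect. 1. The main contribution is in parts (b) and (c), where heavy tails cost nothing in the penalty or in the identifiability condition.

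## 3 Random covariates and the necessity of the tail condition

Now let $x_1,\dots,x_n$ be i.i.d. and independent of the errors. Let $V(s)$ be the span of the functions $1$ and $z_\omega$, $\omega\in s$. Write $\|f\|_{L^r}=\{E|f(x_1)|^r\}^{1/r}$.

**(C6)** There is a constant $B$ such that $\|f\|_{L^r}\le Br^{d/2}\|f\|_{L^2}$ for all $r\ge2$, all $s$ and all $f\in V(s)$.

By hypercontractivity, (C6) holds with $B=1$ for normal covariates with any mean and any covariance matrix (Janson 1997, Chap. 5). It holds with $B=\pi_0^{-d/2}$ for independent discrete covariates whose values all have probability at least $\pi_0$, and for linear transformations of them (O'Donnell 2014, Theorem 10.21). This includes genotypes at independent markers with common alleles.

**Theorem 2** *Assume (C1), (C6) and $p_0(\ln n)^{d-1}=O(n)$. Then, for some constant $D$, (C4) holds with probability tending to one. So does (C3) if, for a sufficiently large constant $C_1$,*
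$$n\min_{f\in V(s)}\|\mu-f\|_{L^2}^2\ge C_1\sigma^2\nu(s_0\setminus s)\ln p\qquad\text{whenever }\nu(s)\le K. \tag{5}$$
*Consequently, (C2), (5) and $u^{2d}\bar F(u)\to0$ imply $P(\mathcal C_n)\to1$.*

For $d=2$, the condition on $p_0$ already follows from (C1). Apart from (5), no condition is placed on the correlations between features. The next theorem is the converse.

**Theorem 3** *Let the covariates be independent standard normal variables. Assume (C1) and $p_0<K$. The following hold for any coefficients and any bounded $\gamma_l$.*

*(a) If $2<q\le2d$, $\ln p\asymp n^{\kappa_q}$ and (4) fails, then $\liminf P(\mathcal C_n)<1$.*

*(b) If $2<q<2d$, $\ln p/n^{\kappa_q}\to\infty$ and $\liminf_{u\to\infty}u^q\bar F(u)>0$, then $P(\mathcal C_n)\to0$.*

**Corollary 1** *Let the covariates be independent standard normal variables, and let $\ln p\asymp n^\kappa$ with $0<\kappa<1$. Suppose that $p_0<K=o(n/\ln p)$, that the $\gamma_l>1$ are fixed, and that $n\min_{\omega\in s_0}\xi_\omega^2/\ln p\to\infty$.*

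*(a) For $\kappa\le1/d$, the EBIC is selection consistent if and only if (4) holds with $q=2/\{1-(d-1)\kappa\}$.*

*(b) It is selection consistent for every $\kappa\in(0,1)$ if and only if $u^{2d}\bar F(u)\to0$.*

*(c) If $\bar F(u)\asymp u^{-q}$ with $2<q<2d$, then $P(\mathcal C_n)\to1$ for $\kappa<\kappa_q$ and $P(\mathcal C_n)\to0$ for $\kappa>\kappa_q$.*

The admissible dimension is discontinuous in the tail index. As $q$ increases to $2d$, the critical exponent increases only to $1/d$, but for $q>2d$ every $\kappa<1$ is admissible. With two-way interactions, for example, Student $t_3$ errors have critical exponent $1/3$, while $t_5$ errors allow the whole range.

The phenomenon is caused by the interactions. If the candidates are only independent normal main effects, rotation invariance makes the law of $\mathrm{RSS}(s)/\mathrm{RSS}(s_0)$, $s\supset s_0$, free of the error distribution. Informally, an interaction of order $d$ can reach the size $(\ln p)^{d/2}$ at a prescribed observation. When $\ln p\asymp n^{1/d}$, that observation carries a fixed share of the column's norm. The largest squared error must then be small relative to $n^{1/d}$, which is (4) with $q=2d$.

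For a single fixed $\kappa>1/d$, we do not decide borderline tails such as $\bar F(u)\asymp u^{-2d}$. The results concern the criterion itself and not a particular search algorithm.

## Appendix: Proofs

We take $\sigma=1$. The letters $c,C$ denote positive constants, and all $o(\cdot)$ and $o_p(\cdot)$ terms are uniform in $s$. "With high probability" means with probability tending to one. We abbreviate $t(s)$ to $t$.

Put $W(s)=\sum_l\ln\binom{N_l}{\nu_l(s\triangle s_0)}$, so that $W(s)\le dt$. Exactly $e^{W(s)}$ models share the counts $\nu_l(s\triangle s_0)$, $l\le d$. Hence, for every $\rho>0$,
$$\sum_{s\ne s_0}e^{-W(s)-\rho t(s)}\le(1-p^{-\rho})^{-d}-1\to0. \tag{6}$$

The following lemma is used for Theorem 1. Splitting a sum according to ordered coordinates is a standard device for multiplier processes; see Mendelson (2016). Here the split must preserve the constant 2.

**Lemma 1** *Assume (C1) and let $1\le k_*\le2K$. Suppose that the errors are normal, or that (C4) and (4) hold with either $q=2d$ or $k_*\ln p=O(n^{\kappa_q})$. Then, for every $\rho>0$, with high probability,*
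$$\|R(s)\boldsymbol\epsilon\|_2^2\le 2W(s)+\rho t(s)\qquad\text{whenever }1\le k(s)\le k_*. \tag{7}$$

*Proof* The range of $R(s)$ has dimension at most $k(s)$. For fixed $\delta\in(0,1)$, its unit sphere has a $\delta$-net with at most $(3/\delta)^{k(s)}=e^{o(t)}$ points, and $\|R(s)\boldsymbol\epsilon\|_2\le(1-\delta)^{-1}\max v^\tau\boldsymbol\epsilon$ over this net. Let $w=\{2W(s)+\rho t/2\}^{1/2}$. Since $W(s)\le dt$ and $\delta$ is arbitrary, it suffices to show that
$$v^\tau\boldsymbol\epsilon\le w+o_p(1)\sqrt t$$
simultaneously on all the nets. For normal errors, this follows from $P(v^\tau\boldsymbol\epsilon>w)\le e^{-w^2/2}$ and (6).

For other errors, let $m_n=\lceil2K\ln p\rceil=o(n)$ and $\zeta_n=\max_{m\le m_n}(m/n)^{1/q}|\boldsymbol\epsilon|_{(m)}$. For any $c>0$, (4) gives
$$P\{|\boldsymbol\epsilon|_{(m)}>c(n/m)^{1/q}\}\le\Big[\frac{en}m\bar F\{c(n/m)^{1/q}\}\Big]^m\le\{o(1)\}^m$$
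uniformly in $m\le m_n$. Summing over $m$ shows that $\zeta_n=o_p(1)$.

Write $v=v'+v''$, where $v''$ retains the $\lceil t\rceil$ coordinates of $v$ that are largest in absolute value. Put $u=(n/t)^{1/q}$. Write $\boldsymbol\epsilon=\boldsymbol\epsilon'+\boldsymbol\epsilon''$, where $\epsilon_i'$ is $\epsilon_i1(|\epsilon_i|\le u)$ minus its mean. By (3) and $t=o(n)$,
$$u\|v'\|_\infty\le Dt^{-1/2}(t/n)^{1/2-1/q}\{2+\ln(n/t)\}^{d/2}=o(t^{-1/2}). \tag{8}$$
We bound the three terms of $v^\tau\boldsymbol\epsilon=v'^\tau\boldsymbol\epsilon'+v'^\tau\boldsymbol\epsilon''+v''^\tau\boldsymbol\epsilon$.

The first term has variance at most one, and its summands are $o(t^{-1/2})$ by (8). As $w^2=O(t)$, Bernstein's inequality gives
$$P(v'^\tau\boldsymbol\epsilon'>w)\le\exp\{-w^2/2+o(t)\}.$$
By (6), with high probability this term is at most $w$ on all the nets.

For the second term, suppose $\zeta_n\le1$. Then at most $t$ errors exceed $u$ in absolute value, so
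$$\|\boldsymbol\epsilon''\|_1\le\sum_{m\le t}(n/m)^{1/q}+nE\{|\epsilon_1|1(|\epsilon_1|>u)\}\le Ctu+Cnu^{1-q}\le Ctu.$$
By (8), the second term is $o(\sqrt t)$.

By the rearrangement inequality, the third term is at most $\zeta_nS$, where $S=\sum_{m\le\lceil t\rceil}(n/m)^{1/q}|v|_{(m)}$. It remains to show that
$$S\le C\sqrt t. \tag{9}$$

*Verification of (9).* Let $m_*=\max\{1,(t^d/n)^{1/(d-1)}\}$. Use the Cauchy–Schwarz inequality for $m<m_*$ and (3) for $m\ge m_*$. Since $d/2+1/q>1$,
$$S\le\Big\{\sum_{m<m_*}(n/m)^{2/q}\Big\}^{1/2}+Cn^{1/q-1/2}t^{d/2}m_*^{1-d/2-1/q}+\frac C{\sqrt n}\sum_{m\le\lceil t\rceil}\Big(\frac nm\Big)^{1/q}\Big(\ln\frac{en}m\Big)^{d/2}.$$
As $q>2$, the last term is at most $C\sum_{m\le\lceil t\rceil}m^{-1/2}\le C\sqrt t$.

If $m_*=1$, then $t=O(n^{\kappa_q})$ under either hypothesis. The first term vanishes, and the second equals $C\sqrt t\,(t^{d-1}/n^{1-2/q})^{1/2}=O(\sqrt t)$.

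If $m_*>1$ and $n$ is large, then $q=2d$, because $\kappa_q<1/d$ for $q<2d$. Now $t^d=nm_*^{d-1}$, so each of the first two terms is at most $Cn^{1/(2d)}m_*^{(d-1)/(2d)}=C\sqrt t$. □

### Proof of Theorem 1

Lemma 1 gives (7) for all $k(s)\le2K$, except under the second alternative of (c). We first treat that alternative. Under (C5), every $\boldsymbol b\in\mathbb R^n$ satisfies
$$\|R(s)\boldsymbol b\|_2^2\le C\sum_{\omega\in s\triangle s_0}\|R(s_0\triangle\{\omega\})\boldsymbol b\|_2^2. \tag{10}$$

*Verification of (10).* Suppose that vectors $g_j$ have a non-singular Gram matrix $G$, and that $\Pi$ projects onto their span. Then
$$\|\Pi\boldsymbol b\|_2^2\le\frac{\max_jG_{jj}}{\lambda_{\min}(G)}\sum_j\frac{(g_j^\tau\boldsymbol b)^2}{\|g_j\|_2^2}.$$
For $\Pi=H(s\cup s_0)-H(s_0)$, take the vectors $[I-H(s_0)]\boldsymbol z_\omega$, $\omega\in s\setminus s_0$. Their Gram matrix is a Schur complement in $Z(s\cup s_0)^\tau Z(s\cup s_0)$. For $\Pi=H(s_0)-H(s\cap s_0)$, take the columns of $Z(s_0)\{Z(s_0)^\tau Z(s_0)\}^{-1}$ indexed by $s_0\setminus s$. Their Gram matrix is a principal submatrix of $\{Z(s_0)^\tau Z(s_0)\}^{-1}$. In both cases (C5) bounds the ratio, and the vector indexed by $\omega$ spans the range of $R(s_0\triangle\{\omega\})$. Adding the two bounds gives (10).

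Now split $\epsilon_i$ into the centred versions of $\epsilon_i1(|\epsilon_i|\le M)$ and $\epsilon_i1(|\epsilon_i|>M)$. The first part is bounded and has variance at most one, so Lemma 1 applies to it with $q=2d$ and $k_*=2K$. The second has variance $\sigma_M^2$, which tends to zero as $M\to\infty$. After rescaling, Lemma 1 applies to it with $k_*=1$. By (10), it contributes at most $C\sigma_M\sqrt t$ to $\|R(s)\boldsymbol\epsilon\|_2$. A large fixed $M$ gives (7) for all $k(s)\le2K$.

Write $\mathrm{EBIC}(s)-\mathrm{EBIC}(s_0)=T_1(s)+T_2(s)$, where $T_1(s)=n\ln\{\mathrm{RSS}(s)/\mathrm{RSS}(s_0)\}$ and $T_2(s)$ is the difference of the penalties. Choose a constant $A$ with $\ln n+2\gamma_l\ln N_l\le A\ln p$ for all $l$. Put
$$A_1=A+2d+1,\qquad C_0=36A_1^2/\eta,\qquad a=\nu(s_0\setminus s).$$
We claim that, with high probability, all $s\ne s_0$ with $\nu(s)\le K$ satisfy
$$T_2(s)\ge2W(s)+\eta t/3-A_1a\ln p, \tag{11}$$
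$$\mathrm{RSS}(s)-\mathrm{RSS}(s_0)\ge Q(s):=A_1a\ln p-2W(s)-2\eta t/9. \tag{12}$$

*Verification of (11).* Pass from $s_0$ to $s$ by first deleting features and then adding features, one at a time. A deletion lowers the penalty by at most $A\ln p$. The $j$th addition of order $l$ brings the count of that order to some $m\le\min(p_{0l}+j,K)$. Since $K\le N_l/2$, it raises the penalty by at least $\ln n+2\gamma_l\ln(N_l/m)-O(1)$. We show that this is at least
$$2\ln(N_l/j)+(\eta/2)\ln p-O(1).$$

If $\gamma_l\le1$, use (C2) and $m\le j(p_{0l}+1)$. If $j\le p_{0l}$, use (C2) and $m\le2(p_{0l}+1)$. Otherwise $\gamma_l>1$ and $m\le2j$, and it suffices that
$$\ln n+2(\gamma_l-1)\ln(N_l/j)\ge(\eta/2)\ln p.$$
This is clear if $n\ge\sqrt p$. If $n<\sqrt p$, then $j\le n\le\sqrt{N_l}$. The left side is then at least $\{\ln n+2(\gamma_l-1)\ln N_l\}/2$, and (C2) applies.

Finally, with $b_l=\nu_l(s\setminus s_0)$, we have $W(s)\le\sum_l\ln(N_l^{b_l}/b_l!)+da\ln p$. Summing the increments proves (11) for large $n$.

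*Verification of (12).* The projections $H(s\cup s_0)-H(s)$ and $H(s\cup s_0)-H(s_0)$ are both dominated by $R(s)$. Hence
$$\begin{aligned}\mathrm{RSS}(s)-\mathrm{RSS}(s_0)&=\|[H(s\cup s_0)-H(s)]\boldsymbol y\|_2^2-\|[H(s\cup s_0)-H(s_0)]\boldsymbol\epsilon\|_2^2\\&\ge\{\Delta_n(s)^{1/2}-\|R(s)\boldsymbol\epsilon\|_2\}_+^2-\|R(s)\boldsymbol\epsilon\|_2^2.\end{aligned}$$
By (7) with $\rho=\eta/9$, we have $\|R(s)\boldsymbol\epsilon\|_2^2\le2W(s)+\eta t/9\le A_1t$.

*Case 1:* $A_1a\ln p\le\eta t/9$. Dropping the first term of the lower bound gives (12).

*Case 2:* $A_1a\ln p>\eta t/9$. Then (C3) gives $\Delta_n(s)\ge4A_1t$. The first term is at least $A_1t\ge A_1a\ln p$, and (12) follows again.

Since $E\boldsymbol\epsilon^\tau H(s_0)\boldsymbol\epsilon\le p_0+1=o(n)$, we have $\mathrm{RSS}(s_0)=n\{1+o_p(1)\}$. Also $|Q(s)|\le Ct=o(n)$. Thus (12) yields $T_1(s)\ge Q(s)-o_p(1)t$. Together with (11), this gives
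$$T_1(s)+T_2(s)\ge\{\eta/9-o_p(1)\}t>0$$
for all competing models, with high probability. □

### Proof of Theorem 2

Write $\|f\|=\|f\|_{L^2}$ and $\alpha=2/d\le1$. The linear combinations of $1$ and the features that have norm zero form a finite-dimensional space. Almost surely they all vanish at every $x_i$, and we identify them with zero.

We use three facts. First, for some $c_1>0$, with high probability,
$$\sum_{i\notin J}f(x_i)^2\ge\frac{c_1n}4\|f\|^2\qquad\text{for all }f\in V(s),\ \nu(s)\le3K,\ |J|\le c_1n. \tag{13}$$
Second, with high probability,
$$\max_i|f(x_i)|\le C\sqrt n\,\|f\|\qquad\text{for all }f\in V(s_0). \tag{14}$$
Third, fix a subspace $\mathcal E$ of some $V(s)$, a set $J_1$ of observations and $\theta>0$. With probability at least $1-e^{-\theta}$,
$$\sum_{i\in J_1}|f(x_i)|^\alpha\le C(|J_1|+\dim\mathcal E+\theta)\|f\|^\alpha\qquad\text{for all }f\in\mathcal E. \tag{15}$$

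*Verification of (13).* This is the small-ball argument of Koltchinskii and Mendelson (2015). By (C6) and the Paley–Zygmund inequality, there is $c_1>0$ such that each set $\{|f|>\|f\|/2\}$, $f\ne0$, has probability at least $3c_1$. For a given $s$, these sets are unions of two half-spaces in dimension at most $3K+1$. By Sauer's lemma, their shatter coefficient over all $s$ is at most
$$\mathsf S=(dp^d+1)^{3K}(n+1)^{6K+4}=e^{o(n)}.$$
The Vapnik–Chervonenkis inequality (Devroye et al. 1996, Theorem 12.5) bounds by $8\mathsf Se^{-nc_1^2/32}$ the probability that some empirical frequency deviates by more than $c_1$. Hence, with high probability, each set contains at least $2c_1n$ observations. At least $c_1n$ of them lie outside $J$.

*Verification of (14).* We use a classical Gaussian averaging argument; see Latała and Nayar (2020) for a general form of the resulting inequality. Let $\phi$ be the vector of an orthonormal basis of $V(s_0)$, and let $G$ be an independent standard normal vector. Then
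$$E\|\phi(x_1)\|_2^r\;E|G_1|^r=E|G^\tau\phi(x_1)|^r\le(Br^{d/2})^rE\|G\|_2^r.$$
It follows that $\{E\|\phi(x_1)\|_2^r\}^{2/r}\le Cr^{d-1}(p_0+1+r)$. For $r=\ln n$, the right side is $O(n)$. Markov's inequality then gives $P(\|\phi(x_1)\|_2>C\sqrt n)\le n^{-2}$, which implies (14).

*Verification of (15).* Expanding the exponential and using (C6) gives $E\exp\{c|f(x_1)|^\alpha\}\le2$ for $\|f\|=1$. Thus the sum in (15) exceeds $w$ with probability at most $2^{|J_1|}e^{-cw}$. Apply this on a $1/2$-net of the unit sphere of $\mathcal E$ with at most $5^{\dim\mathcal E}$ points. The sum is subadditive in $f$ and homogeneous of degree $\alpha$. Its supremum on the sphere is therefore at most $(1-2^{-\alpha})^{-1}$ times its maximum on the net.

Applying (15) directly to $V(s\cup s_0)$ would put $p_0$ into the bound (3). To avoid this, we construct smaller subspaces from part of the sample.

Fix $s$ with $1\le k(s)\le2K$ and a set $J$ of size $m$, where $1\le m\le c_1n$. Put
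$$U=V(s\cap s_0),\qquad V=V(s\cup s_0),\qquad \langle f,g\rangle_J=\sum_{i\notin J}f(x_i)g(x_i).$$
Suppose that this form is positive definite on $V$. Let $U_J^\perp$ be the orthogonal complement of $U$ in $V$ under it. For $j\in J$, define $\psi_j\in U$ by $\langle\psi_j,\varphi\rangle_J=\varphi(x_j)$ for all $\varphi\in U$. For $J_1\subset J$, let
$$\mathcal E(s,J,J_1)=U_J^\perp+\operatorname{span}\{\psi_j:j\in J\setminus J_1\}.$$
If the form is not positive definite, let this space be $\{0\}$. In either case, it has dimension at most $k(s)+m$ and depends only on the observations outside $J_1$.

Apply (15) conditionally on those observations, with $\theta=(d+1)t+m\ln(en/m)+2m$. There are at most $(dp^d)^k$ models with $k(s)=k$, and at most $(2en/m)^m$ pairs $(J,J_1)$ with $|J|=m$. The total failure probability is at most $\sum_{k\ge1}(d/p)^k\sum_{m\ge1}(2/e^2)^m\to0$. So, with high probability and for all $s,J,J_1$,
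$$\sum_{i\in J_1}|f(x_i)|^\alpha\le C\Lambda\|f\|^\alpha\quad\text{for }f\in\mathcal E(s,J,J_1),\qquad\Lambda=t+m\ln\frac{en}m. \tag{16}$$

Assume now that (13), (14) and (16) hold, and let $v$ be a unit vector in the range of $R(s)$. Then $v_i=f(x_i)$ for some $f\in V$, and $\sum_iv_i\varphi(x_i)=0$ for all $\varphi\in U$. Put
$$h=\sum_{j\in J}v_j\psi_j,\qquad g=f+h.$$
For $\varphi\in U$ we have $\langle g,\varphi\rangle_J=\sum_iv_i\varphi(x_i)=0$, so $g\in U_J^\perp$. Hence $\langle g,g\rangle_J+\langle h,h\rangle_J=\langle f,f\rangle_J\le1$. Moreover,
$$cn\|\psi_j\|^2\le\langle\psi_j,\psi_j\rangle_J=\psi_j(x_j)\le C\sqrt n\,\|\psi_j\|.$$
Thus $\|g\|$, $\|h\|$ and all $\|\psi_j\|$ are at most $C/\sqrt n$. For $i\in J$, since $\psi_i(x_i)\ge0$,
$$|v_i|\le|v_i|\{1+\psi_i(x_i)\}=\Big|g(x_i)-\sum_{j\in J\setminus\{i\}}v_j\psi_j(x_i)\Big|. \tag{17}$$

We handle the last sum by random-subset decoupling, a device of Bourgain and Tzafriri (1987). Let $J_1$ be a uniformly random subset of $J$, with expectation $E_1$. Put
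$$h_{J_1}=\sum_{j\in J\setminus J_1}v_j\psi_j\in\mathcal E(s,J,J_1).$$
Given $i\in J_1$, the sum in (17) equals $h_{J_1}(x_i)$ plus a term with the same conditional law. The $\alpha$th power of its absolute value is therefore at most $4E_1\{1(i\in J_1)|h_{J_1}(x_i)|^\alpha\}$. Also,
$$E_1\|h_{J_1}\|^2=\tfrac14\|h\|^2+\tfrac14\sum_{j\in J}v_j^2\|\psi_j\|^2\le C/n.$$
Apply (16) to $g\in\mathcal E(s,J,J)$ and to each $h_{J_1}$. By (17) and Jensen's inequality,
$$\sum_{i\in J}|v_i|^\alpha\le C\Lambda\{\|g\|^\alpha+4E_1\|h_{J_1}\|^\alpha\}\le C\Lambda n^{-\alpha/2}.$$
Letting $J$ index the $m$ largest absolute coordinates proves (3) for $m\le c_1n$. For larger $m$, use $|v|_{(m)}\le m^{-1/2}$.

Finally, (13) with $J=\emptyset$ shows that (5) implies (C3) when $C_1\ge4C_0/c_1$. The estimates in the proof of Theorem 1 depend on the design only through the constants in its conditions. We may therefore apply that theorem conditionally on the covariates. □

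### Proof of Theorem 3

Write $L=\ln p$ and $\hat{\boldsymbol\epsilon}=[I-H(s_0)]\boldsymbol\epsilon$. Let $u\ge1$ and the integer $m\ge1$ be deterministic sequences with $L/m\to\infty$ and $m(L/m)^d=O(n)$. We claim that, on the event $|\hat{\boldsymbol\epsilon}|_{(m)}\ge u/2$ and outside an event of probability $o(1)$, some $\omega\notin s_0$ satisfies
$$\frac{\mathrm{RSS}(s_0)-\mathrm{RSS}(s_0\cup\{\omega\})}L\ge c\,u^2\,\frac mn\Big(\frac Lm\Big)^{d-1}, \tag{18}$$
where $c$ does not depend on $u$. Adding one feature costs a penalty $O(L)$, and $\mathrm{RSS}(s_0)/n\to1$ in probability. Thus, up to an event of probability $o(1)$, (18) excludes $\mathcal C_n$ once its right side exceeds a sufficiently large constant.

*Verification of (18).* Condition on the errors and on the covariates that occur in $s_0$. Let $J$ index the $m$ largest $|\hat\epsilon_i|$. Since $p$ grows faster than any power of $n$, the other covariates contain $d$ disjoint groups of size $\lfloor p/(2d)\rfloor$.

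Put $w=\frac12\sqrt{L/m}$. Call a covariate $j$ good if $\varsigma_ix_{ij}\in[w,w+1]$ for all $i\in J$. Here $\varsigma_i=\operatorname{sign}(\hat\epsilon_i)$ in the first group and $\varsigma_i=1$ in the others. Each covariate is good with probability at least
$$\{(2\pi)^{-1/2}e^{-(w+1)^2/2}\}^m=p^{-1/8-o(1)},$$
independently of the rest. With high probability, every group contains at least $n$ good covariates. Form $n$ disjoint features of order $d$, each using one good covariate from every group.

The entries outside $J$ remain independent standard normal variables. By symmetry and Markov's inequality, each of these features satisfies
$$\sum_{i\notin J}\hat\epsilon_iz_\omega(x_i)\ge0,\qquad\sum_{i\notin J}z_\omega(x_i)^2\le4n$$
with probability at least $1/4$, independently. With high probability one of them does so. For that feature,
$$\hat{\boldsymbol\epsilon}^\tau\boldsymbol z_\omega\ge muw^d/2,\qquad\|\boldsymbol z_\omega\|_2^2\le4n+m(2w)^{2d}\le Cn.$$
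The reduction in RSS is at least $(\hat{\boldsymbol\epsilon}^\tau\boldsymbol z_\omega)^2/\|\boldsymbol z_\omega\|_2^2$, which gives (18).

We next show that large errors produce large residuals. With $H(s_0)=(h_{ij})$,
$$\hat\epsilon_i=(1-h_{ii})\epsilon_i-\sum_{j\ne i}h_{ij}\epsilon_j.$$
The pair formed by $h_{ii}$ and the last sum is independent of $\epsilon_i$. The sum has second moment at most $Eh_{ii}$, and $Eh_{ii}\le(p_0+1)/n\to0$ by exchangeability. Let $N$ count the $i$ with $|\epsilon_i|>u$ and $|\hat\epsilon_i|\ge u/2$, and put $\lambda=n\bar F(u)$. Since $N$ is dominated by a binomial variable with mean $\lambda$,
$$EN=\{1-o(1)\}\lambda,\qquad EN^2\le\lambda+\lambda^2. \tag{19}$$

*Case (a).* Take $m=1$ and $u=Mn^{1/q}$. This is permitted because $L^d=O(n)$. The right side of (18) is at least $cM^2$, and we fix $M$ large. Since (4) fails, there are $u_j\to\infty$ with $\inf_ju_j^q\bar F(u_j)>0$. Along $n_j=\lfloor(u_j/M)^q\rfloor$, the number $\lambda$ is bounded away from zero. By (19), so is $P(N\ge1)\ge(EN)^2/EN^2$. Hence $\liminf P(\mathcal C_n)<1$.

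*Case (b).* Take $m=\lceil(L^d/n)^{1/(d-1)}\rceil$. Then $m(L/m)^d\le n$, and $L/m\to\infty$ because $L=o(n)$. Put
$$\Gamma_n=(n/m)^{2/q-1}(L/m)^{d-1}.$$
If $m=1$, then $\Gamma_n=(L/n^{\kappa_q})^{d-1}$. If $m>1$, then $(L/m)^d\ge2^{1-d}n/m$, so $\Gamma_n\ge c(n/m)^{2/q-1/d}$. Hence $\Gamma_n\to\infty$.

Take $u=\delta_n(n/m)^{1/q}$, where $\delta_n\to0$ so slowly that $u\to\infty$ and $\delta_n^2\Gamma_n\to\infty$. The right side of (18) equals $c\delta_n^2\Gamma_n$ and diverges. Also $\lambda/m\ge c\delta_n^{-q}\to\infty$, so (19) and Chebyshev's inequality give $P(N\ge m)\to1$. Hence $P(\mathcal C_n)\to0$. □

### Proof of Corollary 1

The constant and the features are orthonormal in $L^2$, so (5) holds. Conditions (C1), (C2), (C6) and $p_0(\ln n)^{d-1}=O(n)$ also hold. All the assertions follow from Theorems 1–3 once we show that (C5) holds with high probability for $\kappa<1/d$. Its lower bound follows from (13).

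The $\ell_{2d}$ norm of a covariate column is 1-Lipschitz and has mean $O(n^{1/(2d)})$. By Gaussian concentration, with high probability all $p$ of these norms are at most $Cn^{1/(2d)}+2\sqrt{\ln p}=O(n^{1/(2d)})$. Since $z_\omega(x_i)^2\le1+\sum_{j\in\omega}x_{ij}^{2d}$, we obtain $\max_\omega\|\boldsymbol z_\omega\|_2^2\le Cn$.

With high probability, all entries of the covariates occurring in $s_0$ are at most $\sqrt{6\ln n}$ in absolute value. Every row of $Z(s_0)$ then has squared norm at most $b=(p_0+1)(6\ln n)^d=o(n/\ln n)$. We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. If independent positive semidefinite $r\times r$ matrices have norms at most $b$, and their expected sum has norm at most $n$, then their sum has norm above $2n$ with probability at most $r(e/4)^{n/b}$. Apply this to the outer products of the rows, with any row of squared norm above $b$ replaced by zero. It gives $\lambda_{\max}\{Z(s_0)^\tau Z(s_0)\}\le2n$ with high probability. □
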